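# ON THE CONVERGENCE OF THE HERMITE SERIES ESTIMATE FOR HAMMERSTEIN SYSTEMS: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stable Hammerstein system with scalar i.i.d. input and square integrable output is considered. An elementary proof is given of the theorem of Krzyżak, Sąsiadek and Kégl on the Hermite series regression estimate. If the input density and its product with the regression function are in $L_2$, and the order $N$ satisfies $N\to\infty$ and $N/n\to0$, the estimate converges in probability at almost every input value. Their rate for smooth functions is also obtained. No asymptotic formula for Hermite functions is used. The form of Carleson's theorem that is needed is proved in the paper by a short martingale argument.

**Keywords:** Hammerstein system identification, Hermite series, convergence, Carleson's theorem

## 1. INTRODUCTION

Many nonlinear dynamic systems are modelled as a memoryless nonlinearity feeding a linear filter. Early methods for identifying such Hammerstein systems took the nonlinearity to be a polynomial (Narendra and Gallman, 1966). The nonparametric approach recovers it, up to an affine transformation, as the regression of the output on the input. Kernel estimates have been used for this purpose by Greblicki and Pawlak (1987) and orthogonal series by Greblicki (1989); see also the monograph (Greblicki and Pawlak, 2008).

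Hermite series suit inputs ranging over the whole line. They were applied to density estimation by Schwartz (1967), Walter (1977) and Greblicki and Pawlak (1985), and to nonlinear systems by Krzyżak, Sąsiadek and Kégl (2001, 2005). Theorem 1 of the 2005 paper, stated there without proof, asserts consistency almost everywhere and gives a rate.

The established route to such results combines a covariance calculation with three substantial tools:

- bounds on individual Hermite functions;
- equiconvergence of Hermite and Fourier series (Szegő, 1975, Theorem 9.1.6; Muckenhoupt, 1970);
- the theorem of Carleson (1966) on almost everywhere convergence.

Equiconvergence rests on asymptotic expansions. Recent comparisons of the two kernels use the WKB method (Jaming et al., 2014) or Sansone's expansions (Musil and Spektor, 2024). Carleson's theorem has been reproved by Fefferman (1973), by Lacey and Thiele (2000) and, in the shortest form known to us, by Fragkos and Krause (2026).

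In the present paper we prove the theorem without quoting any of these tools. One first order differential equation for $h_N+ih_{N+1}$ replaces the first two, with no asymptotics and no distinction between even and odd $N$. For the third we simplify the argument of Fragkos and Krause in the $L_2$ case. Their selection of frequencies and their splitting of scales are kept. Their longest step, a bounded replacement construction based on light and heavy intervals in two grids, is replaced by one convexity inequality. This becomes possible once the problem is transferred to dyadic martingales by the averaging method of Petermichl (2000).

Apart from basic measure theory, we use only the classical identities for Hermite functions listed in Section 3 and Doob's maximal inequality. The rate is proved entirely in Section 3. A reader who accepts Carleson's maximal inequality may omit Section 5.

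## 2. HAMMERSTEIN SYSTEM

The system is

$$W_l=\phi(X_l)+\xi_l,\qquad Y_l=\sum_{j=0}^\infty k_jW_{l-j},\qquad l=0,\pm1,\dots \tag{1}$$

where $k_0\ne0$, $\sum_j|k_j|<\infty$, and the series converges almost surely. The impulse response $k_j=c^TA^{j-1}b$, $j\ge1$, of a state model with asymptotically stable $A$ decays geometrically, so that case is included.

The white input $X_l$ is a sequence of independent real random variables with common density $f$. The noise $\xi_l$ has variance $\sigma_\xi^2<\infty$. Conditionally on the input sequence, its terms have mean zero and are uncorrelated. Zero mean white noise independent of the input has these properties.

We assume $EY^2<\infty$. Since $\sum_jk_j\xi_{l-j}$ is square integrable, so is $k_0\phi(X_l)+\sum_{j\ge1}k_j\phi(X_{l-j})$. These two terms are independent, so each is square integrable by Fubini's theorem. Hence $EW^2<\infty$, and

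$$m(x)=E\{Y_l\mid X_l=x\}=k_0\phi(x)+E\phi(X)\sum_{j\ge1}k_j .$$

Put $g=mf$. The data carry no information about $\phi$ on $\{f=0\}$. Statements about $m$ "for almost all $x$" therefore refer to the input distribution, that is, to Lebesgue almost all $x$ with $f(x)>0$.

## 3. IDENTIFICATION ALGORITHM AND CONVERGENCE

The Hermite functions $h_0,h_1,\dots$ form an orthonormal basis of the real space $L_2=L_2(\mathbb R)$, whose norm we denote by $\|\cdot\|$. Let

$$D_N(x,y)=\sum_{j=0}^Nh_j(x)h_j(y),\qquad S_Nu(x)=\int D_N(x,y)u(y)\,dy .$$

Throughout Sections 3 and 4 we write

$$\lambda=\sqrt{2N+2},\qquad w=h_N+ih_{N+1}.$$

The ladder relations and the Christoffel–Darboux formula (Szegő, 1975, Section 5.5) read

$$\Big(y-\frac d{dy}\Big)h_N=\lambda h_{N+1},\qquad \Big(y+\frac d{dy}\Big)h_{N+1}=\lambda h_N, \tag{2}$$

$$D_N(x,y)=\frac\lambda2\,\frac{\operatorname{Im}\big(w(x)\overline{w(y)}\big)}{x-y}. \tag{3}$$

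The estimate of $m$ is $m_n=g_n/f_n$, taken to be zero when $f_n=0$, where $N=N(n)$ and

$$g_n(x)=\frac1n\sum_{l=1}^nY_lD_N(x,X_l),\qquad f_n(x)=\frac1n\sum_{l=1}^nD_N(x,X_l).$$

**Theorem 1.** *Let the assumptions of Section 2 hold and let $f,g\in L_2$. If $N\to\infty$ and $N/n\to0$, then*

$$m_n(x)\to m(x)\quad\text{in probability}$$

*for almost all $x$. If moreover $(x-d/dx)^rf$ and $(x-d/dx)^rg$ belong to $L_2$ for an integer $r\geq1$, and $N\asymp n^{2/(2r+1)}$, then*

$$|m_n(x)-m(x)|=O\Big(n^{-\frac{2r-1}{2(2r+1)}}\Big)\quad\text{in probability}$$

*for almost all $x$.*

Derivatives may be taken in the sense of distributions. The proof needs four lemmas.

**Lemma 1.** *For all $x$ and $y$,*

$$|D_N(x,y)|\le\lambda/2,\qquad(\lambda-|y|)\,|w(y)|^2\le1 .$$

*Proof.* Write $a=h_N$ and $b=h_{N+1}$. By (2), $a'=ya-\lambda b$ and $b'=\lambda a-yb$. Letting $x\to y$ in (3) gives $D_N(y,y)=\lambda Q(y)/2$, where

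$$Q=ab'-a'b=\lambda(a^2+b^2)-2yab\ \ge\ (\lambda-|y|)|w|^2 .$$

Since $(a^2+b^2)'=2y(a^2-b^2)$ and $(ab)'=\lambda(a^2-b^2)$, we have $Q'=-2ab$. As $Q$ vanishes at $\pm\infty$,

$$Q\le\tfrac12\int|Q'|=\int|ab|\le1 .$$

Finally, $D_N(x,y)^2\le D_N(x,x)D_N(y,y)$. ∎

The formula for $Q'$ is familiar in random matrix theory (Haagerup and Thorbjørnsen, 2003).

**Lemma 2.** *For every $x$, $Ef_n(x)=S_Nf(x)$ and $Eg_n(x)=S_Ng(x)$. Both variances are $O((N+1)/n)$, uniformly in $x$.*

*Proof.* The means follow by conditioning on $X_l$. Independence and Lemma 1 give $\operatorname{var}f_n(x)\le\lambda^2/(4n)$. By (1),

$$g_n(x)=\sum_{j\ge0}k_jU_j,\qquad U_j=\frac1n\sum_{l=1}^nW_{l-j}D_N(x,X_l).$$

The noise contributes nothing to the covariance of two different terms of $U_j$. Thus terms $l\ne l'$ are uncorrelated unless $\{l,l-j\}$ meets $\{l',l'-j\}$, that is, unless $|l-l'|=j$. At most $3n$ covariances are nonzero, and each is at most $\lambda^2EW^2/4$. Minkowski's inequality gives

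$$\operatorname{var}g_n(x)\le\frac{3\lambda^2EW^2}{4n}\Big(\sum_j|k_j|\Big)^2.\qquad∎$$

**Lemma 3.** *If $u\in L_2$ and $t=(x-d/dx)^ru\in L_2$ for an integer $r\ge1$, then $|S_Nu(x)-u(x)|=O(N^{-(2r-1)/4})$ for almost all $x$.*

*Proof.* Let $c_j=\int uh_j$. As in (Schwartz, 1967) and (Walter, 1977), we integrate by parts, which is legitimate because $h_{j+r}$ is a Schwartz function. By (2),

$$\int t\,h_{j+r}=\big(2^r(j+1)\cdots(j+r)\big)^{1/2}c_j .$$

Hence $\sum_jj^rc_j^2\le\|t\|^2$. For $M\ge1$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\sum_{M<j\le2M}|c_jh_j(x)|\le M^{-r/2}\|t\|\,D_{2M}(x,x)^{1/2}\le2\|t\|\,M^{-(2r-1)/4}.$$

Sum over $M=N,2N,4N,\dots$. The Hermite series converges uniformly at the stated rate. Its sum equals $u$ almost everywhere, because it also converges to $u$ in $L_2$. ∎

**Lemma 4.** *If $u\in L_2$, then $S_Nu\to u$ almost everywhere.*

This lemma is proved in Sections 4 and 5.

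*Proof of Theorem 1.* By Lemma 2 and Chebyshev's inequality,

$$f_n(x)-f(x)=S_Nf(x)-f(x)+O\big(\sqrt{N/n}\big)\quad\text{in probability},$$

and likewise for $g_n$ and $g$. Under the first set of hypotheses, both errors tend to zero in probability for almost all $x$, by Lemma 4. Under the second, Lemma 3 applies, and $N^{-(2r-1)/4}$ and $\sqrt{N/n}$ are both of order $n^{-(2r-1)/(2(2r+1))}$.

In either case $f_n(x)\to f(x)>0$ in probability for almost all $x$. Both assertions now follow from the identity, valid where $f_n\neq0$,

$$m_n-m=\frac{(g_n-g)-m\,(f_n-f)}{f_n}.\qquad∎$$

*Remark 1.* A result like Lemma 4 cannot be avoided. Let $u\in L_2$ have compact support. Take $f$ standard normal, so that $S_Nf=f$, and take $Y_l=u(X_l)/f(X_l)$ and $N=\lfloor\sqrt n\rfloor$. Then Theorem 1 and Lemma 2 imply $S_Nu\to u$ almost everywhere.

## 4. HERMITE SERIES AND THE DIRICHLET INTEGRAL

For $v\in L_2$ put

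$$F_\lambda v(x)=\int\frac{\sin\lambda(x-y)}{x-y}\,v(y)\,dy .$$

Below, $C$ denotes absolute constants and $C_T$ denotes constants depending only on $T>0$.

**Lemma 5.** *If $|x|\le T$ and $\lambda=\sqrt{2N+2}\ge2T+2$, then*

$$|S_Nv(x)|\le|F_\lambda v(x)|+C_T\|v\| .$$

*Proof.* Relations (2) amount to the single equation

$$w'=i\lambda w+y\bar w .$$

Thus $z(y)=e^{-i\lambda y}w(y)$ satisfies $|z|=|w|$ and $|z'|=|y||w|$. By Lemma 1, $\lambda|w(y)|^2\le2$ for $|y|\le T+1$.

Put $q(y)=|z(y)-z(x)|/|y-x|$. Since $w(x)\overline{w(y)}=e^{i\lambda(x-y)}z(x)\overline{z(y)}$, formula (3) gives

$$\Big|D_N(x,y)-\frac{\lambda|w(x)|^2}2\,\frac{\sin\lambda(x-y)}{x-y}\Big|\le\frac\lambda2|w(x)|\,q(y)\le\sqrt{\lambda/2}\;q(y).$$

The coefficient $\lambda|w(x)|^2/2$ is at most one. By the Cauchy–Schwarz inequality, it suffices to show that $\lambda\int q^2\le C_T$.

For $|y-x|\le1$, the bound on $z'$ gives $\lambda q^2\le2(T+1)^2$. For $|y-x|>1$ we have $|y|\le(T+1)(y-x)^2$, while $\lambda|w(y)|^2\le1+|y||w(y)|^2$ by Lemma 1. Hence

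$$\lambda q(y)^2\le\frac{2\lambda|w(x)|^2+2\lambda|w(y)|^2}{(y-x)^2}\le\frac6{(y-x)^2}+2(T+1)|w(y)|^2 .$$

Since $\int|w|^2=2$, the claim follows. ∎

The next lemma is a local form of Carleson's inequality. It is proved in Section 5.

**Lemma 6.** *For $v\in L_2$,*

$$\int_{-T}^T\sup_{\lambda>0}|F_\lambda v(x)|\,dx\le C_T\|v\| .$$

*Proof of Lemma 4.* Let $v=u-S_Mu$. For $N\ge M$ we have $S_Nu-u=S_Nv-v$. Lemmas 5 and 6 give

$$\int_{-T}^T\limsup_{N\to\infty}|S_Nu-u|\le C_T\|u-S_Mu\| .$$

Let $M\to\infty$ and recall that $T$ is arbitrary. ∎

## 5. MAXIMAL INEQUALITY

We first work on $[0,1)$, with norms taken over that interval. Dyadic intervals of length $2^{-k}$ form generation $k$. Let $I_k(x)$ be the one containing $x$, and let $E_k$ denote averaging over these intervals. The Rademacher function $\varepsilon_k$ equals $1$ on the left half and $-1$ on the right half of each interval of generation $k-1$.

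For real square integrable $v$ and $\omega\in\mathbb R$, put

$$v_k^\omega=E_k(e^{-i\omega\,\cdot}\,v),\qquad \mathcal Cv=\sup_{\omega\in\mathbb R,\ P\ge1}\Big|\sum_{k=1}^P(v_k^\omega-v_{k-1}^\omega)\,\varepsilon_{k+1}\Big| .$$

By continuity, rational $\omega$ suffice in the supremum. We shall bound $\mathcal Cv$ and then average over positions of the dyadic grid.

Let $G=\{\sup_kE_k(v^2)\le1\}$. By Doob's inequality, its complement has measure at most $\|v\|^2$. Call a dyadic interval *good* if it meets $G$. The means of $v^2$ and $|v|$ on a good interval are at most one, and every dyadic interval containing it is good.

For $0<\delta\le1/2$, call $(I,\omega)$ a *$\delta$-pair* if $I$ is good and

$$\Big|\int_Ie^{-i\omega y}v(y)\,dy\Big|>\delta|I| .$$

The following lemma and its proof are a dyadic version of Lemma 4 of Fragkos and Krause (2026).

**Lemma 7.** *There is a countable family $\mathcal T_\delta$ of $\delta$-pairs $(K,\eta)$ with*

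$$\sum_{(K,\eta)\in\mathcal T_\delta}|K|\le2\delta^{-2}\|v\|^2 \tag{4}$$

*such that every $\delta$-pair $(I,\omega)$ satisfies $I\subseteq K$ and $|\omega-\eta||I|\le8\delta^{-2}$ for some $(K,\eta)\in\mathcal T_\delta$.*

*Proof.* Call a family of $\delta$-pairs *separated* if $|\eta-\eta'||K'|>8\delta^{-2}$ for any distinct members $(K,\eta)$, $(K',\eta')$ with $K'\subseteq K$. For such members,

$$\Big|\int_{K'}e^{i(\eta-\eta')y}dy\Big|\le\frac2{|\eta-\eta'|}\le\frac{\delta^2|K'|}4 .$$

Consider a finite separated family. For dyadic $I$, let $\Sigma_I$ be the sum of $|K|$ over the members with $K\subseteq I$, and put $\Lambda=\max_I\Sigma_I/|I|$. Let $\Psi$ be the sum of $e^{-i\eta y}\mathbf 1_K(y)$ over the same members, with unimodular coefficients chosen so that $\int v\Psi\ge\delta\Sigma_I$. Expanding the square gives

$$\|\Psi\|^2\le\Sigma_I+\frac{\delta^2}2\sum_{(K,\eta):\,K\subseteq I}\Sigma_K\le\Big(1+\frac{\delta^2\Lambda}2\Big)\Sigma_I .$$

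By the Cauchy–Schwarz inequality,

$$\delta^2\Sigma_I\le\Big(1+\frac{\delta^2\Lambda}2\Big)\int_Iv^2 . \tag{5}$$

If $\Sigma_I>0$, then $I$ is good. Hence (5) gives $\delta^2\Lambda\le1+\delta^2\Lambda/2$, that is, $\delta^2\Lambda\le2$. Now (5) with $I=[0,1)$ gives (4) for every finite separated family.

Build $\mathcal T_\delta$ by going through generations $0,1,2,\dots$, in each adding $\delta$-pairs for as long as separation can be preserved. Each stage is finite by (4). A pair that is not selected violates separation with a selected pair of the same or an earlier generation, which is the required property. ∎

The next lemma replaces Proposition 1 of Fragkos and Krause. Its proof is a discrete form of Tanaka's local time estimate, followed by the stopping argument of John and Nirenberg (1961).

**Lemma 8.** *Fix $0<\delta\le1/2$, a frequency $\eta$, a dyadic interval $K$ of generation $s$, and an integer $p\ge1$. Put $d_k(x)=v_k^\eta(x)-v_{k-1}^\eta(x)$ if $I_k(x)$ is good and both $|v_k^\eta(x)|$ and $|v_{k-1}^\eta(x)|$ are at most $3\delta$. Put $d_k(x)=0$ otherwise. Then on $K$, outside a set of measure at most $4^{-p}|K|$,*

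$$\Big|\sum_{k=a}^bd_k\varepsilon_{k+1}\Big|\le36p\sqrt\delta\qquad\text{for all }b\ge a>s .$$

*Proof.* Define a function on $\mathbb C$ by

$$\Phi(z)=\begin{cases}|z|^2,&|z|\le9\delta,\\ 18\delta|z|-81\delta^2,&|z|>9\delta.\end{cases}$$

It is convex and $0\le\Phi(z)\le18\delta|z|$. We claim that

$$E_{k-1}|d_k|^2\le E_{k-1}\Phi(v_k^\eta)-\Phi(v_{k-1}^\eta). \tag{6}$$

On an interval of generation $k-1$, the function $v_{k-1}^\eta$ is a constant $z$, and $v_k^\eta$ takes values $z\pm d$ on the two halves. If $d_k$ vanishes on the interval, (6) follows from convexity. Otherwise $|z|\le3\delta$ and $|d|\le6\delta$, so $|z\pm d|\le9\delta$ and the right side of (6) equals $|d|^2$. This proves (6).

Telescoping (6) gives $E_a\sum_{k>a}|d_k|^2\le18\delta E_a|v|$. On a good interval of generation $a$ this is at most $18\delta$. On any other interval of that generation, all $d_k$ with $k\ge a$ vanish. Since also $|d_a|^2\le36\delta^2\le18\delta$,

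$$E_a\sum_{k\ge a}|d_k|^2\le B^2,\qquad B=6\sqrt\delta .$$

Consequently $Z_b=\sum_{s<k<b}d_k\varepsilon_{k+1}$, $b>s$, is a dyadic martingale. It starts at zero, has steps of size at most $B$, and satisfies $E_a|Z_b-Z_a|^2\le B^2$ for $b\ge a$.

By Doob's inequality, $\sup_{b\ge a}|Z_b-Z_a|>2B$ on at most a quarter of any interval of generation $a>s$. Start at $a=s+1$, stop when the displacement first exceeds $2B$, and restart on each stopping interval. The displacement at a stop is at most $3B$. The part of $K$ on which $p$ stops occur has measure at most $4^{-p}|K|$. On the rest of $K$ we have $\sup_b|Z_b|\le3pB$, so every difference $Z_{b+1}-Z_a$ has modulus at most $6pB$. ∎

**Lemma 9.** $\displaystyle\int_0^1\mathcal Cv\le C\|v\|$.

*Proof.* We split the scales as Fragkos and Krause do. For each $j\ge1$, apply Lemma 8 with $\delta=2^{-j}$ and $p=2j$ to every member of $\mathcal T_\delta$. By (4), the exceptional sets have total measure at most

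$$\sum_{j\ge1}4^{-2j}\cdot2\cdot4^j\|v\|^2\le\|v\|^2 .$$

Fix $x\in G$ outside these sets, and fix $\omega$ and $P$. The numbers $M_k=\max_{0\le l\le k}|v_l^\omega(x)|$ are nondecreasing and at most one. Indices with $M_k=0$ contribute nothing to the sum defining $\mathcal Cv(x)$. Split the other indices $0\le k\le P$ into the blocks

$$\{k:\ \delta<M_k\le2\delta\},\qquad\delta=2^{-j},\quad j\ge1 .$$

Let $[a,b]$ be a nonempty block. Then $|v_a^\omega(x)|>\delta$, so $(I_a(x),\omega)$ is a $\delta$-pair. Take the corresponding $(K,\eta)$ from Lemma 7, and put $a'=a+3j+3$ and $\zeta=e^{-i(\omega-\eta)x}$. Since $|e^{-i\omega y}-\zeta e^{-i\eta y}|\le|\omega-\eta||y-x|$ and $E_k|v|(x)\le1$,

$$|v_k^\omega(x)-\zeta v_k^\eta(x)|\le|\omega-\eta|\,2^{-k}\le\delta\,2^{a'-k}. \tag{7}$$

In particular $|v_k^\eta(x)|\le3\delta$ for $a'\le k\le b$. Hence $d_k(x)=v_k^\eta(x)-v_{k-1}^\eta(x)$ for $a'<k\le b$.

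By Lemma 8 and (7), the indices $a'<k\le b$ contribute at most $72j\sqrt\delta+4\delta$. The block has at most $3j+4$ other indices, each contributing at most $4\delta$. Summing over the blocks,

$$\mathcal Cv(x)\le C_0:=\sum_{j\ge1}\Big(72j\,2^{-j/2}+(12j+20)\,2^{-j}\Big)<\infty .$$

Thus $|\{\mathcal Cv>C_0\}|\le2\|v\|^2$. By homogeneity, $|\{\mathcal Cv>t\}|\le\min(1,\,2C_0^2\|v\|^2/t^2)$ for every $t>0$. Integrate over $t$. ∎

*Proof of Lemma 6.* We average as in (Petermichl, 2000). Let $v\in L_2(\mathbb R)$. For $J=[\theta,\theta+\rho)$, define $\mathcal C_Jv$ like $\mathcal Cv$, using successive bisections of $J$, and set it to zero outside $J$. Put

$$\mathcal Mv(x)=\int_1^2\int_{\mathbb R}\mathcal C_{[\theta,\theta+\rho)}v(x)\,d\theta\,\frac{d\rho}{\rho^2}.$$

An affine change of variable in Lemma 9 gives $\int\mathcal C_Jv\le C\sqrt\rho\,\|v\|$. For $|x|\le T$ only $|\theta|\le T+2$ contribute, so

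$$\int_{-T}^T\mathcal Mv\le C_T\|v\| . \tag{8}$$

Let $\chi=\varepsilon_1$ and $\psi=\varepsilon_1\varepsilon_2$ on $[0,1)$, both zero elsewhere, and put

$$\kappa(t)=\int\psi(y+t)\chi(y)\,dy .$$

About the point $1/2$, the function $\psi$ is even and $\chi$ is odd. Hence $\kappa$ is odd. Also $|\kappa|\le1$, $\kappa$ vanishes outside $[-1,1]$, and

$$\int_0^\infty\kappa=\int_0^1\chi(y)\int_y^1\psi(t)\,dt\,dy=-\frac18 .$$

The $k$th term of the sum defining $\mathcal C_Jv(x)$ is the integral of $e^{-i\omega y}v(y)$ against the kernel

$$\sum_\tau\frac1\ell\,\psi\Big(\frac{x-\tau}\ell\Big)\chi\Big(\frac{y-\tau}\ell\Big),\qquad\ell=2^{1-k}\rho .$$

Here $\tau$ runs over the left endpoints of the $\rho/\ell$ intervals of generation $k-1$ in $J$. Integrating this kernel over $\theta$ gives $(\rho/\ell)\,\kappa((x-y)/\ell)$. Integrating next against $d\rho/\rho^2$ and summing over $1\le k\le P$ gives $H_P(x-y)$, where

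$$H_P(t)=\int_{2^{1-P}}^2\kappa(t/\ell)\,\frac{d\ell}{\ell^2}=\frac1t\int_{|t|/2}^{2^{P-1}|t|}\kappa .$$

Therefore $|\int H_P(x-y)e^{-i\lambda y}v(y)\,dy|\le\mathcal Mv(x)$. Multiplying the integral by $e^{i\lambda x}$ and taking imaginary parts,

$$\Big|\int H_P(x-y)\sin\lambda(x-y)\,v(y)\,dy\Big|\le\mathcal Mv(x).$$

The function $H_P(t)\sin\lambda t$ is bounded by $\lambda$ and vanishes for $|t|\ge2$. By dominated convergence, the same inequality holds with $H(t)=t^{-1}\int_{|t|/2}^\infty\kappa$ in place of $H_P$. Finally,

$$\Big|H(t)+\frac1{8t}\Big|=\frac1{|t|}\Big|\int_0^{|t|/2}\kappa\Big|\le\min\Big(\frac12,\frac1{|t|}\Big),$$

and the right side has $L_2$ norm $\sqrt2$. Hence

$$|F_\lambda v(x)|\le8\,\mathcal Mv(x)+8\sqrt2\,\|v\|$$

for every $\lambda>0$, and (8) completes the proof. ∎

## 6. COMMENTS AND CONCLUSIONS

Both assertions of Theorem 1 of Krzyżak, Sąsiadek and Kégl (2005) have been proved, for the model as specified in Section 2. The dynamics enter only through $\sum_j|k_j|$, so the linear part need not have finite order. The equation $w'=i\lambda w+y\bar w$ supplies the variance bound, the bias bound and the comparison with the Dirichlet integral. Inequality (6) is what shortens the maximal estimate.

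Section 5 proves only the local $L_2$ estimate needed here, whereas Fragkos and Krause obtain quantitative weak type bounds for all $1<p<\infty$. The almost sure statements in Remark 1 of the 2005 paper are not treated, and no claim is made that the rate is best possible.
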